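# On the Number of Control Variables for Optimal Routing with Two Traffic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

With one traffic matrix (TM), optimal routing in a network with $N$ nodes and $M$ links can be formulated with $O(NM)$ control variables. Zhang, Liu, Gong, Kurose, Moll and Towsley showed that one set of source-destination routes for several TMs can be optimized with $O(N^2M)$ variables, and they named this growth as an obstacle to using their method. We show that the growth is unavoidable in the worst case, already for two TMs. For all large $N$ and all $2N\le M\le N(N-1)$, we construct a strongly connected directed network and two TMs with the following property. Every formulation of the achievable link rates, or of the feasible link capacities, by linear and second-order cone constraints needs $\Omega(N^2M)$ constraints other than equations, whatever auxiliary variables it uses. For linear formulations of the feasible capacities, the bound survives a relative error of $N^{-C}$, where $C$ is an absolute constant. On the same networks, the bound for link rates holds with high probability when the ingress-egress demands are independent and uniform. For exact formulations, we also give networks of degree three that need $\Omega(N^3)$ constraints, and planar networks that need $\Omega(N^{3-\theta})$ for any fixed $0<\theta<1$. These are bounds on formulation size, not on running time.

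## I. Introduction

An operator who is unsure of the traffic, or who cannot update routes as fast as the traffic changes, must choose one set of routes for several traffic matrices (TMs). Zhang et al. [1] studied this problem. They showed that it is NP-hard for destination routing. For source-destination routing, also called flow routing, they showed that it is a convex program.

The convex program is large. With a single TM, all traffic to a common destination can be merged, which leaves about $NM$ control variables. With several TMs, the program of [1] keeps a variable for every source, destination and link, about $N^2M$ in all. The authors close by noting that this comes to three million variables for 100 nodes and 300 links.

It is natural to hope for a smaller formulation, at least for two TMs. The capacities and the cost involve only the $2M$ link rates. Each source-destination pair differs from the others, up to scale and endpoints, by just one number: the ratio of its two demands. And if the routes were allowed to depend on the TM, then $2NM$ variables would suffice.

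We show that no reformulation by linear and second-order cone constraints saves more than a constant factor in the worst case. For two TMs and every density $2N\le M\le N(N-1)$, the worst-case size of the smallest such formulation is $\Theta(N^2M)$. Thus the whole price of multiple TMs is paid on adding the second one.

The proof rests on a small network that distinguishes many demand ratios. Under suitable link prices, the cheapest path of a source-destination pair spells out the digits of its ratio, and every two digits appear together on some link. We use this to embed a set disjointness matrix with $\Omega(N^2M)$ rows in the routing problem. We then show that one constraint can account for only a constant number of rows.

Section II reviews earlier work. Section III defines formulations and gives the upper bounds. Section IV builds the network, and Section V derives the lower bounds. Section VI concludes. The longer proofs are in the appendices.

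## II. Context and Related Work

The formulations in [1] extend those of Cantor and Gerla [2] and Gallager [3]. Merging commodities with a common endpoint is the usual way to shrink a multicommodity flow program; see Kazemi et al. [4]. In robust network design, flow routing is called static routing [5]. Chiesa et al. [6] give further hardness results for destination routing with two TMs. We know of no earlier lower bound for formulations of flow routing that exceeds the $O(NM)$ size available for one TM.

Our model is that of extended formulations, due to Yannakakis [7]. Fiorini et al. [8] used the matrix $(|z\cap X|-1)^2$, indexed by sets $z$ and $X$, to prove exponential lower bounds. Braun et al. [9] treated approximate formulations by shifting this matrix. We use the hyperplane separation method, as in Rothvoss [10]. Lee, Raghavendra and Steurer [11] treat the lopsided case, in which $z$ is small. We need a bound within a constant factor of the number of rows, and prove one from the sunflower lemma [12]. Sunflowers were used for related lifting arguments in [13]. The use of faces of second-order cones follows the approach of Fawzi [14].

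Kwan, Sauermann and Zhao [15] showed that a polytope of low dimension can need almost as many inequalities as it has vertices. A near-cubic lower bound for the spanning tree polytope appeared recently [16]. Neither result concerns routing with several TMs.

The recursive graph in Section IV-A is a variant of the parametric shortest path constructions of Carstensen [17], Mulmuley and Shah [18], and Gajjar and Radhakrishnan [19]. The three-copy recursion and the quadratic step costs come from that line of work, and the planarization in Appendix C is that of [19]. Those papers count shortest paths. What we add is that arbitrary functions of two digits can be read along the paths, and that this forces large formulations.

## III. Problem Formulation

### A. Notation

We write $[b]=\{0,1,\dots,b-1\}$.

**Network and traffic:** $G=(V,E)$ is a simple directed graph with $N$ nodes and $M$ links. The TMs are $R_1,\dots,R_n$. A pair $(i,j)$ is *active* if it has positive traffic in some TM. We assume that each active pair is joined by a path.

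**Flow routes:** A set of routes $B$ consists of a nonnegative unit flow $B(i,j)$ from $i$ to $j$ for each active pair. The link rates under $R_y$ are $F_y=(f_{y,e})_{e\in E}$, where
$$f_{y,e}=\sum_{i,j}R_y(i,j)B_e(i,j).$$
Some flows with cycles are excluded in [1]. Our lower bounds come from acyclic subnetworks, so they hold under either convention.

**Regions:** The *rate region* $\mathcal F$ is the set of all $(F_1,\dots,F_n)$ produced by some $B$. The *capacity region* is
$$\mathcal C=\{c\in\mathbb R^E:\ \text{some } B \text{ has } F_y\le c \text{ for all } y\}.$$
The program of [1] minimizes a convex function over $\mathcal F$, subject to the capacities. It is feasible only for capacities in $\mathcal C$.

**Formulations:** A *formulation of size $r$* of a set $Q$ is a representation
$$Q=\pi\big(\{x:\ Ax=a,\ \ \ell_j(x)\in\mathcal K_j\ \text{ for } j=1,\dots,r\}\big). \tag{1}$$
Here $\pi$ and the $\ell_j$ are affine maps, and each $\mathcal K_j$ is a second-order cone $\{(x_0,x'):x_0\ge\|x'\|_2\}$ of any dimension. In dimension one this cone is $[0,\infty)$. The formulation is *linear* if all cones have dimension one. Equations and auxiliary variables are not counted, and the coefficients may depend arbitrarily on the network and the TMs.

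Let $\operatorname{soc}(Q)$ be the least size of a formulation, and $\operatorname{lp}(Q)\ge\operatorname{soc}(Q)$ the least size of a linear one. For a system of nonnegative control variables tied by equations, such as the route constraints of [1], the size is the number of control variables.

**Approximations:** A set $Q$ is an *$\varepsilon$-approximation* of $\mathcal C$ if $\mathcal C\subseteq Q$ and $(1+\varepsilon)Q\subseteq\mathcal C$.

We use two observations.

1. A formulation of $\mathcal F$ gives one of $\mathcal C$ after adding the $nM$ inequalities $F_y\le c$.
2. Adding nodes and links, with the TMs unchanged, preserves all our lower bounds. Setting the coordinates of the new links to zero recovers the old region, or an $\varepsilon$-approximation of it, and adds only equations.

### B. Upper Bounds for One TM and for Multiple TMs

The next theorem collects standard bounds and a simple rounding argument.

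**Theorem III.1:**

(a) $\operatorname{lp}(\mathcal F)\le N(N-1)M$.

(b) If the vectors $(R_1(i,j),\dots,R_n(i,j))$ of the active pairs lie on $p$ rays through the origin, then $\operatorname{lp}(\mathcal F)\le pNM$. In particular, $\operatorname{lp}(\mathcal F)\le NM$ for a single TM.

(c) For two TMs and $0<\varepsilon\le1$, some $\varepsilon$-approximation of $\mathcal C$ has a linear formulation of size $O(NM/\varepsilon)$.

*Proof:* For (a), use the variables $B$. For (b), keep one flow for each ray and destination. A decomposition into paths and cycles recovers the flows of the individual pairs.

For (c), round the smaller demand of each active pair up to a multiple of $\varepsilon$ times the larger one. The new TMs lie on $O(1/\varepsilon)$ rays and satisfy
$$R_1\le R_1'\le R_1+\varepsilon R_2,\qquad R_2\le R_2'\le R_2+\varepsilon R_1 .$$
Their capacity region $\mathcal C'$ therefore satisfies $(1+\varepsilon)\mathcal C\subseteq\mathcal C'\subseteq\mathcal C$. Take $Q=\mathcal C'/(1+\varepsilon)$. ■

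## IV. A Network That Reads Demand Ratios

Fix an integer $d\ge1$. Implied constants in this section depend only on $d$. Let $b\ge2$ and $K=b^d$.

### A. The Decoder

**Codes:** For $\lambda\ge0$, put $\rho_0=\lambda$ and
$$k_i=\min\{\lfloor b\rho_{i-1}\rfloor,\ b-1\},\qquad \rho_i=b\rho_{i-1}-k_i\qquad(1\le i\le d).$$
The *code* of $\lambda$ is $k=(k_1,\dots,k_d)\in[b]^d$. For $\lambda<1$, it consists of the first $d$ digits of $\lambda$ in base $b$.

For an integer $L\ge1$, call $\lambda$ *$L$-regular* if $\lambda\le L$ and each of $b\lambda,\dots,b^d\lambda$ is at distance at least $1/L$ from the integers. Then each $b\rho_{i-1}$ is also at distance at least $1/L$ from the integers.

**Layers:** A *column* is a set of $(d+1)b$ nodes, whose *heights* are the elements of $[(d+1)b]$. A *layer* consists of links from one column to the next. Whenever both heights exist,

- a *flat* layer has the links $x\to x$;
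- an *up* layer has the links $x\to x+t$ for $t\in[b]$;
- a *down* layer has the links $x\to x-t$ for $t\in[b]$.

Only the links of flat layers are called *flat links*.

Let $H_0$ be one flat layer, and let $H_i$ be the concatenation
$$H_i=H_{i-1},\ \text{up},\ H_{i-1},\ \text{down},\ H_{i-1}.$$
The two new layers have *level* $i$. The graph $H_i$ has $2\cdot3^i-1$ layers.

**Canonical traversals:** A *traversal* is a path from the first column to the last. It is *canonical* for a code $k$ if it rises by $k_j$ in every up layer of level $j$ and falls by $k_j$ in every down layer of level $j$, for all $j$.

By induction, a canonical traversal of $H_i$ from height $x$ ends at height $x$ and stays between $x$ and $x+i(b-1)$. So a canonical traversal of $H_d$ exists from every $x\in[b]$. It has two further properties. In both, the layer depends only on the indices $i,j$, and not on $x$ or $k$.

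- **(P1)** For each $i$, it crosses a certain up layer by the link $x\to x+k_i$.
- **(P2)** For each $j<i$, it crosses a certain up layer by the link $x+k_i\to x+k_i+k_j$.

Indeed, $H_d$ begins with a copy of $H_i$, whose level-$i$ up layer gives (P1). The copy of $H_{i-1}$ after that layer is entered at height $x+k_i$ and begins with a copy of $H_j$. This gives (P2).

**Lengths:** For a weighting $w$ of the links, the *$\lambda$-length* of a path $\omega$ is
$$w^\lambda(\omega)=\lambda\sum_{e\in\omega\ \text{flat}}w_e+\sum_{e\in\omega\ \text{not flat}}w_e .$$

**Lemma IV.1:** For every $L$, there is a weighting $w$ of $H_d$ with $|w_e|\le(bL)^{O(1)}$ that has the following property. For each $L$-regular $\lambda$ there is a number $\gamma(\lambda)$ such that every traversal canonical for the code of $\lambda$ has $\lambda$-length $\gamma(\lambda)$, and every other traversal has $\lambda$-length at least $\gamma(\lambda)+1$.

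*Proof:* See Appendix A. ■

### B. The Network

Let $h\in\{1,b\}$ and $m,\nu\ge1$. A *free* layer has all links $x\to x'$ with $x,x'\in[h]$. A *track* is the concatenation
$$H_d,\ \text{free},\ H_d,\ \text{free},\ H_d .$$

The network $G(d,b,h,m,\nu)$ consists of:

- disjoint tracks numbered $0,1,\dots,m$;
- a node $s$ with a link to height $0$ in the first column of each track;
- a node $s'$ with a link from every node in the last column of each track;
- $\nu$ ingress nodes with links to $s$, and $\nu$ egress nodes with links from $s'$.

This network is acyclic.

For a code $k$, heights $u,v\in[h]$ and a track $g$, let $\omega(k,u,v,g)$ be the path from $s$ to $s'$ in track $g$ that crosses the three copies of $H_d$ canonically for $k$, at starting heights $0$, $u$ and $v$. These are all the paths whose three traversals are canonical for $k$. The *reference path* of $k$ is $\omega(k,0,0,0)$.

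Put $D=d+3$. Let $\Sigma$ be the disjoint union of $d$ copies of $[b]$, two copies of $[h]$, and $\{1,\dots,m\}$. We identify a tuple $z=(k_1,\dots,k_d,u,v,g)$ with $g\ge1$ with the corresponding $D$-element subset of $\Sigma$. We write $\omega_z$ for its path.

**Lemma IV.2:** For every $L$ and every $X\subseteq\Sigma$, there is a weighting $w_X$ with entries in $[0,(bL)^{O(1)}]$, zero outside the tracks, such that the following holds for each $L$-regular $\lambda$ with code $k$.

(a) The reference path of $k$ has the least $\lambda$-length among all paths from $s$ to $s'$.

(b) For $z=(k,u,v,g)$ with $g\ge1$, the $\lambda$-length of $\omega_z$ exceeds that of the reference path by exactly $(|z\cap X|-1)^2$.

*Proof:* We first show that, for any two coordinates of $z$, there is a fixed non-flat layer in which the link used by $\omega_z$ determines both coordinates.

- For $k_i$ and $k_j$, use (P2) in the first copy of $H_d$, which is entered at height $0$.
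- For $k_i$ and $u$, use (P1) in the second copy. For $k_i$ and $v$, use (P1) in the third.
- For $u$ and $v$, use the second free layer.
- Every link determines its track, so the same layers serve for the pairs that involve $g$.

Let $x_i\in\{0,1\}$ indicate whether the $i$th coordinate of $z$ lies in $X$. Then
$$(|z\cap X|-1)^2=1-\sum_i x_i+2\sum_{i<j}x_ix_j .$$
The right side is a sum of $\binom D2$ bounded functions, each of two coordinates. Assign each function to its layer in tracks $1,\dots,m$: a link receives the value at the two coordinates that it determines, or zero if no $\omega_z$ uses it.

Adding these assignments gives a weighting $\delta_X$ that vanishes on flat links and on track $0$, and whose total on $\omega_z$ is $(|z\cap X|-1)^2$. A path from $s$ to $s'$ uses one link per layer. So there is a constant $\Gamma\ge1$, depending only on $d$, that bounds in absolute value both the entries of $\delta_X$ and its total on any such path.

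Put the weighting $w$ of Lemma IV.1 on every copy of $H_d$, and zero elsewhere. Under $\Gamma w+\delta_X$, the $\lambda$-lengths are as follows.

- Each path $\omega(k,u,v,0)$ has length $3\Gamma\gamma(\lambda)$.
- Each path $\omega_z$ with code $k$ has length $3\Gamma\gamma(\lambda)+(|z\cap X|-1)^2$.
- Any other path has a noncanonical traversal, so its length is at least $\Gamma(3\gamma(\lambda)+1)-\Gamma=3\Gamma\gamma(\lambda)$.

Finally, add the constant $\Gamma(1+\max_e|w_e|)$ to every link of every track. This makes the weights nonnegative. All paths from $s$ to $s'$ have the same numbers of flat and of non-flat links, so differences of $\lambda$-lengths do not change. ■

## V. Lower Bounds for Flow Routing with Two TMs

We first state a tool that turns the pattern in Lemma IV.2 into a bound on size.

**Lemma V.1:** For each $D\ge2$ there is a constant $c_D>0$ with the following property. Let $Z$ be a family of distinct $D$-element subsets of a finite set $\Sigma$. Let $Q$ contain points $q_z$ for $z\in Z$. For each $X\subseteq\Sigma$, let $\sigma_X$ be an affine function that is nonnegative on $Q$.

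(a) Suppose that $\sigma_X(q_z)=\mu_z(|z\cap X|-1)^2$ with $\mu_z>0$, and that all $\sigma_X$ vanish at some point $q_0\in Q$. Then $\operatorname{soc}(Q)\ge c_D|Z|$.

(b) Suppose that $\sigma_X(q_z)=(|z\cap X|-1)^2+\eta_X$ with $0\le\eta_X\le1/(4D)$. Then $\operatorname{lp}(Q)\ge c_D|Z|-1$.

*Proof:* See Appendix B. ■

We apply it to the network of Section IV.

**Lemma V.2:** Consider $G(d,b,h,m,\nu)$, with link set $E$, and let $D=d+3$.

(a) Suppose that every active pair runs from an ingress node to an egress node and has $R_1(i,j)>0$. Suppose that the ratios $R_2(i,j)/R_1(i,j)$ are $L$-regular for a common $L$ and have $\kappa$ distinct codes. Then $\operatorname{soc}(\mathcal F)\ge c_D\,\kappa h^2m$.

(b) Let $\kappa=\min\{\nu^2,K\}$. There are two integer TMs, with entries at most $2K^2$, for which $\operatorname{soc}(\mathcal C)\ge c_D\,\kappa h^2m$. Moreover, every $\varepsilon$-approximation $Q$ of $\mathcal C$ has $\operatorname{lp}(Q)\ge c_D\,\kappa h^2m-1$, provided that $\varepsilon\le(b|E|)^{-C_d}$ for a constant $C_d$ depending only on $d$.

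*Proof:* (a) Let $Z$ consist of the tuples $(k,u,v,g)$ in which $g\ge1$ and $k$ is one of the $\kappa$ codes. Then $|Z|=\kappa h^2m$. Define
$$\Lambda_X(F_1,F_2)=\sum_{e\text{ flat}}w_{X,e}\,f_{2,e}+\sum_{e\text{ not flat}}w_{X,e}\,f_{1,e}.$$
A pair $(i,j)$ with ratio $\lambda$ that is sent along a path contributes $R_1(i,j)$ times the $\lambda$-length of that path.

Let $B^0$ send every active pair along the reference path of its code, and let $q_0$ be the resulting link rates. The network is acyclic, so every unit flow is a convex combination of paths. By Lemma IV.2(a), the function $\sigma_X=\Lambda_X-\Lambda_X(q_0)$ is nonnegative on $\mathcal F$.

For $z=(k,u,v,g)\in Z$, choose a pair $(i,j)$ with code $k$. Obtain $B^z$ from $B^0$ by moving only this pair to $\omega_z$, and let $q_z$ be the resulting link rates. By Lemma IV.2(b),
$$\sigma_X(q_z)=R_1(i,j)\,(|z\cap X|-1)^2 .$$
Now apply Lemma V.1(a).

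(b) Choose $\kappa$ ingress-egress pairs, numbered $p=0,\dots,\kappa-1$. Give pair $p$ the demands $2K$ in $R_1$ and $2p+1$ in $R_2$. The ratios $(2p+1)/(2K)$ are less than $1$, are $2K$-regular, and have distinct codes. Call this the *main traffic*. Its total in either TM is at most $\Delta=2K^2$.

For each flat link, add to $R_2$ a demand $\Delta$ from its tail to its head. A flat link is the only link leaving its tail, so this demand has a unique route.

Let $f_{1,e}$ and $f_{2,e}$ denote the rates of the main traffic alone. Always $f_{2,e}\le f_{1,e}\le\Delta$. Hence the least capacity vector that supports routes $B$ is
$$c_e(B)=\begin{cases}\Delta+f_{2,e}& e\text{ flat},\\ f_{1,e}&\text{otherwise.}\end{cases}$$
Thus $w_X\cdot c(B)$ differs from $\Lambda_X(F_1,F_2)$ by a term that does not depend on $B$.

Put $\tau_X=w_X\cdot c(B^0)\ge0$. Every $c\in\mathcal C$ dominates some $c(B)$, and $w_X\ge0$. By the proof of (a),
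$$w_X\cdot c\ge\tau_X\quad(c\in\mathcal C),\qquad w_X\cdot c(B^z)-\tau_X=2K(|z\cap X|-1)^2. \tag{2}$$
Lemma V.1(a) gives the bound on $\operatorname{soc}(\mathcal C)$.

Now let $Q$ be an $\varepsilon$-approximation. It contains the points $c(B^z)$. By (2), every $c\in Q$ satisfies $w_X\cdot c\ge\tau_X/(1+\varepsilon)\ge(1-\varepsilon)\tau_X$. So
$$\sigma_X(c)=\frac{w_X\cdot c-(1-\varepsilon)\tau_X}{2K}$$
is nonnegative on $Q$. It has the form required in Lemma V.1(b), with $\eta_X=\varepsilon\tau_X/(2K)$. Since $\tau_X\le|E|\,b^{O(1)}$, a large enough $C_d$ ensures that $\eta_X\le1/(4D)$. ■

Our main result matches Theorem III.1(a) up to a constant factor.

**Theorem V.3:** There are absolute constants $c,C>0$ such that the following holds for all large $N$ and all $2N\le M\le N(N-1)$. There is a strongly connected network with $N$ nodes and $M$ links, and there are two TMs with integer entries at most $N^{C}$, such that
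$$\operatorname{soc}(\mathcal F)\ge cN^2M\qquad\text{and}\qquad\operatorname{soc}(\mathcal C)\ge cN^2M .$$
Moreover, $\operatorname{lp}(Q)\ge cN^2M$ for every $N^{-C}$-approximation $Q$ of $\mathcal C$.

*Proof:* Take
$$d=4,\qquad b=h=\lfloor\sqrt M/10^4\rfloor,\qquad m=1,\qquad \nu=\lfloor N/4\rfloor .$$
A track has $486$ columns of $5b$ nodes, and each of its nodes has at most $b$ outgoing links. So the network has $4860b+2\nu+2\le N$ nodes and at most $4860b^2+2\nu+2$ links. For large $N$, the number of links is at most $M-N$.

Since $K=b^4=\Omega(M^2)=\Omega(N^2)$, we have $\kappa=\min\{\nu^2,K\}=\Omega(N^2)$. Hence $\kappa h^2m=\Omega(N^2M)$. Also $b|E|\le N^3$. Lemma V.2(b) gives both bounds for $\mathcal C$.

Add isolated nodes until there are $N$. Add the missing links of a directed Hamiltonian cycle, and then arbitrary links until there are $M$. By the second observation of Section III-A, the bounds persist. By the first, $\operatorname{soc}(\mathcal F)\ge\operatorname{soc}(\mathcal C)-2M$. ■

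Repeating $R_2$ gives the same bounds for every fixed $n\ge2$. For the rate region, the demands need not be specially chosen.

**Theorem V.4:** In the network of Theorem V.3, let the entries $R_1(i,j)$ and $R_2(i,j)$, for ingress $i$ and egress $j$, be independent and uniform on $(0,1)$. Let all other entries be zero. Then $\operatorname{soc}(\mathcal F)=\Omega(N^2M)$ with probability $1-e^{-\Omega(N^2)}$.

*Proof:* Almost surely all ratios are irrational, so they are $L$-regular for some common $L$. The bound of Lemma V.2(a) does not depend on $L$.

The ratios are independent, and each has density $1/2$ on $(0,1)$. So each falls in a given interval $[p/K,(p+1)/K)$, $p\in[K]$, with probability $1/(2K)$. Different intervals have different codes.

Let $\kappa_0=\min\{\nu^2,K\}=\Omega(N^2)$, and reveal $\lfloor\kappa_0/2\rfloor$ ratios one at a time. At each step at least half of the intervals are empty, so the next ratio falls in an empty one with conditional probability at least $1/4$. The number of codes therefore stochastically dominates a binomial variable with parameters $\lfloor\kappa_0/2\rfloor$ and $1/4$. It is at least $\kappa_0/16$ with probability $1-e^{-\Omega(\kappa_0)}$. Apply Lemma V.2(a) and the second observation of Section III-A. ■

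Finally, we consider restricted topologies. For both classes below, Theorem III.1 gives size $O(N^2)$ for one TM and $O(N^3)$ for two.

**Theorem V.5:** Fix $0<\theta<1$, and let $N$ be large. There are acyclic networks with at most $N$ nodes, each with two TMs, of the following kinds.

(a) Every node meets at most three links, and both $\operatorname{soc}(\mathcal F)$ and $\operatorname{soc}(\mathcal C)$ are $\Omega(N^3)$.

(b) The network is planar, and both $\operatorname{soc}(\mathcal F)$ and $\operatorname{soc}(\mathcal C)$ are $\Omega(N^{3-\theta})$, with a constant depending on $\theta$.

*Proof:* See Appendix C. ■

## VI. Conclusion and Discussions

The results can be summarized as follows.

1. For two TMs and $2N\le M\le N(N-1)$, the worst-case size of a linear or second-order cone formulation of flow routing is $\Theta(N^2M)$. The formulation of [1] is therefore optimal up to a constant factor.

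2. For linear formulations of the capacity region, the lower bound holds at relative error $N^{-C}$. Some restriction on the error is necessary, since error $\varepsilon$ can be achieved with size $O(NM/\varepsilon)$.

3. On our networks, the bound for the rate region holds with high probability for independent uniform ingress-egress demands.

4. For exact formulations, the bound also holds on some networks of degree three and, up to a factor $N^\theta$, on some planar networks.

The constants in our bounds are very small, so the results are asymptotic. They do not restrict methods that avoid writing out a whole formulation, such as column generation or the distributed algorithm of [1]. Nor do they restrict a program tailored to one capacity vector and one cost function.

We leave open whether semidefinite formulations can be smaller, and what the right size is for errors between $N^{-C}$ and $1/N$.

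## VII. Appendix A

**Proof of Lemma IV.1:**

We first define weightings $p_i$ of $H_i$ such that, for every $\lambda$, the canonical traversal $\omega$ from height $x$ satisfies
$$p_i^\lambda(\omega)=x\rho_i . \tag{3}$$
Let $p_0$ give weight $x$ to the flat link at height $x$. Let $p_i$ equal $b\,p_{i-1}$ on the first copy of $H_{i-1}$, equal $-xt$ on the link $x\to x+t$ of the level-$i$ up layer, and vanish elsewhere. Then (3) follows by induction, since $bx\rho_{i-1}-xk_i=x\rho_i$.

Next we construct weightings $w_i$ of $H_i$ and numbers $\gamma_i=\gamma_i(\lambda)$ with the property stated in the lemma. Every traversal of $H_0$ is canonical, so we take $w_0=0$ and $\gamma_0=0$.

For $i\ge1$, define an auxiliary weighting $a_i$. On the three copies of $H_{i-1}$ it equals, in order,
$$b\,p_{i-1},\qquad -2b\,p_{i-1},\qquad b\,p_{i-1}.$$
On a level-$i$ link that rises or falls by $t$, it equals $t(t+1)/2$.

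Let $\lambda$ be $L$-regular. Consider a traversal $\omega$ from height $x$ whose three pieces in the copies of $H_{i-1}$ are canonical. Suppose that it rises by $t$ and falls by $t'$ in the level-$i$ layers. The pieces then start at heights $x$, $x+t$ and $x+t-t'$. We have
$$x-2(x+t)+(x+t-t')=-t-t',$$
so (3) gives
$$a_i^\lambda(\omega)=q(t)+q(t'),\qquad\text{where}\quad q(t)=\frac{t(t+1)}2-b\rho_{i-1}t. \tag{4}$$
Now $q(t)-q(t-1)=t-b\rho_{i-1}$. By regularity, this is at most $-1/L$ for $1\le t\le k_i$ and at least $1/L$ for $k_i<t\le b-1$. Therefore
$$q(k_i)\le q(0)=0,\qquad q(t)\ge q(k_i)+1/L\quad(t\in[b],\ t\ne k_i). \tag{5}$$

Let $U$ bound $|a_i^\lambda(\omega)|$ over all traversals $\omega$ and all $\lambda\in[0,L]$. Let $w_i$ be $L\,a_i$ plus $(LU+1)\,w_{i-1}$ on each of the three copies of $H_{i-1}$. Put
$$\gamma_i=3(LU+1)\gamma_{i-1}+2Lq(k_i).$$

*Case 1: All three pieces of $\omega$ are canonical.* By (4),
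$$w_i^\lambda(\omega)-\gamma_i=L\big(q(t)+q(t')-2q(k_i)\big).$$
This is zero if $t=t'=k_i$, that is, if $\omega$ is canonical. Otherwise it is at least $1$, by (5).

*Case 2: Some piece is not canonical.* By the induction hypothesis and (5),
$$w_i^\lambda(\omega)-\gamma_i\ge(LU+1)-LU-2Lq(k_i)\ge1 .$$

For fixed $d$, the entries of $p_i$ and $a_i$ are $b^{O(1)}$ in absolute value, and the number of layers is constant. So we can take $U\le Lb^{O(1)}$. The entries of $w=w_d$ are then at most $(bL)^{O(1)}$ in absolute value. ■

## VIII. Appendix B

**Proof of Lemma V.1:**

Let $X$ be a uniformly random subset of $\Sigma$, and define
$$\psi(z,X)=\begin{cases}1&|z\cap X|=0,\\-2&|z\cap X|=1,\\0&\text{otherwise.}\end{cases}$$

**Lemma VIII.1:** There is a constant $S_D$, depending only on $D$, such that for all functions $\alpha:Z\to[0,1]$ and $\beta:2^\Sigma\to[0,1]$,
$$\sum_{z\in Z}\mathbb E\big[\alpha(z)\beta(X)\psi(z,X)\big]\le S_D .$$

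*Proof:* The left side is linear in $\alpha$, so we may assume that $\alpha$ is the indicator of a family $T\subseteq Z$. The left side is then at most
$$\Psi(T)=\mathbb E\Big[\max\Big\{0,\ \sum_{z\in T}\psi(z,X)\Big\}\Big].$$
Note that $\Psi$ is subadditive over disjoint families.

A *sunflower* is a family of sets that all contain a common core $I$, and whose petals $z\setminus I$ are nonempty and pairwise disjoint. A single set is a sunflower with empty core.

Suppose first that $T$ is a sunflower with $n'$ members and petals of size $p$, where $1\le p\le D$. If $X$ meets $I$, no term $\psi(z,X)$ is positive. Conditioned on $X\cap I=\emptyset$, the terms are independent, lie in $[-2,1]$, and have mean
$$2^{-p}(1-2p)\le-2^{-D}.$$
By Hoeffding's inequality, their sum is positive with probability at most $e^{-\zeta n'}$, where $\zeta=\frac29\,4^{-D}$. The sum is at most $n'$, so
$$\Psi(T)\le n'e^{-\zeta n'}. \tag{6}$$

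For general $T$, we use the sunflower lemma [12]: any family of more than $D!\,(n'-1)^D$ distinct $D$-element sets contains a sunflower with $n'$ members. It implies that any family of $j$ such sets contains a sunflower with at least $(j/D!)^{1/D}$ members.

Partition $T$ by repeatedly removing a largest sunflower. Number the sets $1,2,\dots$ in reverse order of removal. When set $j$ was removed, at least $j$ sets remained, so its sunflower has at least $(j/D!)^{1/D}$ members. Share the bound (6) for each sunflower equally among its members. This gives
$$\Psi(T)\le\sum_{j\ge1}\exp\big(-\zeta(j/D!)^{1/D}\big)=:S_D<\infty. \qquad ■$$

For both parts of Lemma V.1, take a formulation (1) of $Q$ of size $r$. Choose a feasible point $x_z$ with $\pi(x_z)=q_z$ for each $z\in Z$.

*Part (b).* Here the formulation is linear. By the affine Farkas lemma, on the feasible set each function $\sigma_X\circ\pi$ is a nonnegative combination of $1,\ell_1,\dots,\ell_r$. So the matrix $\big(\sigma_X(q_z)\big)_{z,X}$ is a sum of $r+1$ nonnegative matrices of rank at most one.

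Its entries are at most $(D-1)^2+1\le D^2$. Each summand therefore has the form $D^2\alpha(z)\beta(X)$, with $\alpha$ and $\beta$ as in Lemma VIII.1. Hence
$$\sum_z\mathbb E\big[\psi(z,X)\,\sigma_X(q_z)\big]\le(r+1)D^2S_D .$$
On the other hand, $\Pr[|z\cap X|=0]=2^{-D}$ and $\Pr[|z\cap X|=1]=D2^{-D}$. So the same sum is at least
$$|Z|\Big(2^{-D}-2\cdot D2^{-D}\cdot\frac1{4D}\Big)=2^{-D-1}|Z| .$$
Thus $r+1\ge|Z|/(2^{D+1}D^2S_D)$.

*Part (a).* Choose a feasible point $x_0$ with $\pi(x_0)=q_0$. For each $X$, let $x_X$ be the average of $x_0$ and all $x_z$ with $|z\cap X|=1$. Then $\sigma_X(\pi(x_X))=0$.

Let $\Phi_{X,j}$ be the smallest face of $\mathcal K_j$ that contains $\ell_j(x_X)$. This point lies in the relative interior of $\Phi_{X,j}$. Say that constraint $j$ *detects* the pair $(z,X)$ if $\ell_j(x_z)\notin\Phi_{X,j}$. We need two facts.

1. No constraint detects a pair with $|z\cap X|=1$. Indeed, $x_z$ has a positive coefficient in the average $x_X$, and $\Phi_{X,j}$ is a face.
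2. Some constraint detects each pair with $z\cap X=\emptyset$. Otherwise $x_X+\xi(x_X-x_z)$ would be feasible for small $\xi>0$. At that point $\sigma_X\circ\pi$ has the value $-\xi\mu_z<0$, which is impossible.

Fix $j$. The faces of a second-order cone are $\{0\}$, its extreme rays, and the cone itself. Consider the finitely many rays that are spanned by some $\ell_j(x_z)$ or that equal some $\Phi_{X,j}$. Colour each of them red or blue, independently and uniformly. Define
$$T=\{z:\ \ell_j(x_z)\text{ is nonzero and spans a red ray}\},$$
$$\mathcal X=\{X:\ \Phi_{X,j}\text{ is }\{0\}\text{ or a blue ray}\}.$$
Constraint $j$ detects every pair in $T\times\mathcal X$. By fact 1, no such pair has $|z\cap X|=1$. So, for every colouring, Lemma VIII.1 gives
$$\sum_{z\in T}\Pr_X\big[X\in\mathcal X,\ z\cap X=\emptyset\big]\le S_D .$$

Conversely, suppose that $j$ detects $(z,X)$. Then $\ell_j(x_z)\ne0$, and $\Phi_{X,j}$ is either $\{0\}$ or a ray other than the one spanned by $\ell_j(x_z)$. So the pair lies in $T\times\mathcal X$ with probability at least $1/4$ over the colouring. Averaging over colourings yields
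$$\sum_{z\in Z}\Pr_X\big[z\cap X=\emptyset\ \text{ and } j\text{ detects }(z,X)\big]\le4S_D .$$
Summing over $j$ and using fact 2, we get $2^{-D}|Z|\le4S_D\,r$.

Both parts hold with $c_D=1/(2^{D+1}D^2S_D)$. ■

## IX. Appendix C

**Proof of Theorem V.5:**

Both kinds of network have $O(N)$ links. By the first observation of Section III-A, it suffices to bound $\operatorname{soc}(\mathcal C)$.

*(a) Degree three.* Take $d=4$, $m=1$, $b=h=\lfloor c'\sqrt N\rfloor$ and $\nu=\lfloor c'N\rfloor$, where $c'>0$ is a small absolute constant. The network has $O(b^2+\nu)$ nodes and links.

Replace every node other than the ingress and egress nodes by two binary trees. One collects its incoming links, the other distributes to its outgoing links, and a new link joins the two roots. Every node now meets at most three links. For small $c'$, there are at most $N$ nodes.

Give the new links weight zero. Ingress-egress paths correspond one to one to those of the original network, and each flat link is still the only link leaving its tail. So the proof of Lemma V.2(b) applies unchanged. It gives $\operatorname{soc}(\mathcal C)=\Omega(\min\{\nu^2,b^4\}\,b^2)=\Omega(N^3)$.

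*(b) Planar networks.* Take $h=1$, so that each free layer is a single link. In each track, draw the node of height $x$ in column $p$ at the point $(p,x)$, and draw the links as straight segments. Turn every crossing point into a node, which cuts links into *pieces*.

Crossings occur only in up and down layers. Each such layer has $O(b^2)$ links, so a track now has $O(b^4)$ nodes. Stacking the tracks between $s$ and $s'$ gives a planar acyclic network. A path that changes from one original link to another at a crossing is *bent*. We count bent traversals as noncanonical.

We adapt the weightings as follows.

- In $a_i$, a piece of horizontal extent $\xi$ on a level-$i$ link of slope $\pm t$ receives weight $\xi\,t(t+1)/2$.
- In $p_i$ and $\delta_X$, the weight of an original link is placed on its first piece.

These rules preserve the lengths of all unbent paths. Every path from $s$ to $s'$ uses exactly one first piece per layer, so the bound $\Gamma$ of Lemma IV.2 remains valid.

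Consider a passage through a level-$i$ layer that rises, or falls, by $t$ in total. Then $t\in[b]$, and $t$ is the average of the absolute slopes of its pieces, weighted by horizontal extent. Crossing links have different slopes. By strict convexity of $t(t+1)/2$, a bent passage therefore has $a_i$-weight strictly greater than $t(t+1)/2$. There are finitely many passages, so we may enlarge $L$ until every such surplus is at least $1/L$. Enlarging $L$ preserves regularity.

In Case 1 of Appendix A, a bent level-$i$ passage now adds at least $1$ to $w_i^\lambda(\omega)-\gamma_i$. Case 2 is unchanged, with $U$ taken over all traversals, including bent ones. Hence Lemma IV.1 holds, apart from its bound on the weights, which exact formulations do not need.

In the last step of Lemma IV.2, add to each piece a large constant times its horizontal extent. This makes all weights nonnegative and preserves differences of $\lambda$-lengths. Flat links are never crossed, so the proof of Lemma V.2(b) gives
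$$\operatorname{soc}(\mathcal C)\ge c_D\min\{\nu^2,K\}\,m .$$

Finally, choose $d=\lceil8/\theta\rceil$, $\nu=\lfloor N/4\rfloor$ and $b=\lfloor\nu^{2/d}\rfloor$. Then $K=b^d\le\nu^2$ and $K=\Omega(N^2)$. A track has $O(b^4)=O(N^\theta)$ nodes, so we can take $m=\Omega(N^{1-\theta})$ while using at most $N$ nodes in all. This gives $\operatorname{soc}(\mathcal C)=\Omega(N^{3-\theta})$. ■
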